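# Two boundary-controlled followers suffice for static synchronization of generic weakly coupled parabolic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge3$ identical unstable reaction-diffusion equations on an interval, coupled in the domain over a connected undirected graph. Each follower connected to the leader applies at its boundary the integral of its own tracking error against a fixed kernel. For constant kernels, Kabalan et al. obtained synchronization under suitable coupling when the reaction coefficient is small compared with the fraction of controlled followers. We prove that, for any two followers and almost every vector of diffusive coupling gains, however small, two cosine polynomial kernels achieve synchronization for any prescribed reaction coefficient and decay rate. The number two is optimal: no single kernel works if the spectral gap of the coupling is at most the reaction coefficient and less than $\pi^2$. Moreover, unless all followers are controlled, the number of modes in the kernels must diverge as the coupling vanishes. We prove existence of the kernels but do not estimate their size.

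## I. Introduction

### A. Background and contributions

In pinning control, a few agents receive information from a leader and the coupling carries it to the others. Static designs usually pay for a small number of controlled agents with a strong coupling [2], whose required strength is governed by a grounded Laplacian eigenvalue [3].

Kabalan, Ferrante, Casadei, Cristofaro and Prieur [1] studied this problem for $N$ parabolic equations with in-domain coupling, $s$ of which are controlled at the boundary. Their law is static and local: a controlled follower feeds back the spatial mean of its own error. With unit diffusivity and reaction coefficient $\alpha$, they show that a suitable coupling gain yields synchronization if $\alpha<s\pi^2/(4N)$.

Richer architectures are known to need few actuators. Boundary controllability of coupled heat equations is characterized in [4]. Underactuated cascades are stabilized in [5] using measurements of all components, and in [6] using an observer. These controllers have memory or access to the states of other agents. Generic static pole placement [7] requires at least as many gains as states, which fails for the modal truncations of a large network with two local controllers.

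In this paper we keep the static local architecture of [1] and determine how few controlled followers it needs. The only change is that the mean may be weighted. The contributions are as follows.

i) Under an explicit spectral assumption, two controlled followers achieve any decay rate for any $\alpha>0$ (Theorem 1).

ii) The assumption holds on every connected undirected graph with $N\ge3$, for every pair of followers and almost all diffusive coupling gains (Theorem 2). Thus no minimal coupling strength is needed.

iii) At weak coupling one follower never suffices (Theorem 3). Kernels with a bounded number of modes need a minimal coupling strength whenever $s<N$ (Theorem 4).

To our knowledge, i) is the first result in which a fixed number of static local boundary controllers synchronizes arbitrarily large, unstable and weakly coupled networks of this type.

Using one feedback loop to prepare the plant for another goes back to Heymann [8] and, for decentralized dynamic control, to Corfmat and Morse [9]. A recent PDE version is [10]. Here the second loop is also static and local, so the characteristic polynomials it can produce are subject to linear constraints. The main step is to show that, after a generic first loop, a stable polynomial satisfies these constraints.

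Section II states the problem and Section III constructs the kernels. Section IV proves genericity and the lower bounds. Examples are given in Section V and conclusions in Section VI.

### B. Preliminaries

*1) Notation:* We write $\nu_n=n^2\pi^2$. A cosine polynomial is a finite real combination of the functions $\cos(n\pi x)$, $n\ge0$. For a symmetric matrix $\Lambda$, the matrix $f(z+\Lambda)$ is defined by the spectral theorem. "Almost every" (a.e.) refers to Lebesgue measure.

*2) Graph theory:* The matrix $L$ is the Laplacian of a connected undirected graph with positive edge weights, so its kernel is spanned by the all-ones vector $\mathbf 1$. The Schur complement of a diagonal entry of $L$ is again the Laplacian of such a graph [11].

## II. Problem statement

Let $N\ge3$ and $\alpha>0$, and normalize the diffusivity to one. As in [1], the vector $e$ of errors with respect to the leader satisfies

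$$
\partial_te=\partial_x^2e+\alpha e+GLe,\qquad \partial_xe(0,t)=u(t),\qquad \partial_xe(1,t)=0. \tag{1}
$$

The coupling gains are $G=-\Gamma$, where $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_N)$ and $\gamma_i>0$. Given a set $S$ of $s\ge1$ controlled followers and real kernels $k_i\in\mathbf L^2(0,1)$, we take

$$
u_i=\int_0^1k_i(x)e_i(x,t)\,dx\quad(i\in S),\qquad u_i=0\quad(i\notin S). \tag{2}
$$

The law of [1] corresponds to constant kernels. The closed loop is associated with a closed sectorial form on $\mathbf H^1$, so it generates an analytic semigroup on $\mathbf L^2$. The network *synchronizes at rate* $\delta>0$ if $\|e(\cdot,t)\|\le C\mathrm e^{-\delta t}\|e(\cdot,0)\|$ for some $C$ and all initial data. It *synchronizes* if this holds for some $\delta>0$.

Replacing $(e,u)$ by $\Gamma^{-1/2}(e,u)$ preserves (2) and replaces $GL$ by $-\Lambda$, where $\Lambda=\Gamma^{1/2}L\Gamma^{1/2}$. We use these coordinates. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $\Lambda$, and let $v^1,\dots,v^N$ be orthonormal eigenvectors. The vector $v^1$ has no zero entry.

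The coefficients $y_n=\int_0^1e\cos(n\pi x)\,dx$ satisfy

$$
\dot y_n=(\alpha-\nu_n-\Lambda)y_n-u. \tag{3}
$$

To kernels $k_i=\sum_{n=0}^Mc_{in}\cos(n\pi x)$ we associate

$$
f_i(z)=1+\sum_{n=0}^M\frac{c_{in}}{z+\nu_n},\qquad
\Pi(z)=\det\big[f_i(z+\Lambda)_{ij}\big]_{i,j\in S}\ \prod_{n=0}^M\det(z+\nu_n+\Lambda). \tag{4}
$$

**Proposition 1.** *The function $\Pi$ is a monic polynomial. If it has a zero with $\operatorname{Re}z\ge-\alpha$, the network does not synchronize. If $\sigma=\alpha+\delta<\nu_{M+1}$ and $\Pi$ has no zero with $\operatorname{Re}z\ge-\sigma$, the network synchronizes at rate $\delta$.*

*Proof.* The variables $y_0,\dots,y_M$ obey a closed linear ODE. By the identity $\det(I+XY)=\det(I+YX)$, its characteristic polynomial evaluated at $z+\alpha$ is $\Pi(z)$. This gives the first two claims.

Under the last hypothesis, $y_0,\dots,y_M$ and $u$ are bounded by $C\mathrm e^{-\delta t}\|e(\cdot,0)\|$. For $n>M$, (3) then gives

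$$
|y_n(t)|\le \mathrm e^{-\delta t}\Big(|y_n(0)|+\frac{C\|e(\cdot,0)\|}{\nu_n-\sigma}\Big).
$$

Parseval's identity completes the proof. ∎

**Remark 1.** Constant kernels have two intrinsic limits. First, $\mathrm e^{(\alpha-\pi^2)t}\cos(\pi x)v^1$ is a solution, so they require $\alpha<\pi^2$. Second, the matrix governing $y_0$ is symmetric and has diagonal entry $\alpha-\gamma_iL_{ii}$ at each $i\notin S$. Hence, if $\gamma_iL_{ii}\le\alpha$ for all $i$, they require $s=N$.

## III. Partially controlled parabolic systems

Let $S=\{1,2\}$, and write $a_j=v^j_1$, $b_j=v^j_2$ and

$$
\omega_{jl}=a_jb_l(a_jb_l-b_ja_l).
$$

Then $\omega_{ll}=0$, and orthonormality gives $\sum_j\omega_{jl}=b_l^2$.

**Assumption 1.**

- (A1) The numbers $\nu_n+\lambda_j$, for $n\ge0$ and $1\le j\le N$, are pairwise distinct.
- (A2) $\omega_{jN}\ne0$ for all $j<N$.
- (A3) The numbers $\lambda_1,\dots,\lambda_N$ do not form an arithmetic progression.

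This assumption is in force throughout the section. Fix $\delta>0$, and put $\sigma=\alpha+\delta$ and $\mathbb H=\{\operatorname{Re}z\ge-\sigma\}$. A polynomial is called *stable* if it has no zero in $\mathbb H$. Choose $r$ with $\nu_r>\sigma$, and set

$$
d(z)=\prod_{n<r}(z+\nu_n),\qquad d_{jl}(z)=\prod_{j'\ne j,l}d(z+\lambda_{j'}).
$$

Suppose that $f_i=h_i/d$ with $h_i$ rational, and that $M\ge r$. Expanding the $2\times2$ determinant in (4) gives

$$
\Pi(z)=\chi[h_1,h_2](z)\prod_{n=r}^M\det(z+\nu_n+\Lambda), \tag{5}
$$

where

$$
\chi[h_1,h_2](z)=\sum_{j\ne l}\omega_{jl}\,d_{jl}(z)\,h_1(z+\lambda_j)\,h_2(z+\lambda_l).
$$

The product in (5) is stable. We first make $\chi$ zero-free in $\mathbb H$ with $h_1$ a polynomial and $h_2$ a polynomial times an exponential. We then pass from this idealized pair to actual kernels.

For a monic polynomial $p$ of degree $m_0=\max(r,2N)$, define

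$$
B_l(z)=\sum_{j\ne l}\omega_{jl}\,d_{jl}(z)\,p(z+\lambda_j),
$$

so that $\chi[p,h]=\sum_lB_l(z)h(z+\lambda_l)$. Each $B_l$ has degree at most $D=m_0+r(N-2)$, and its coefficient of $z^D$ is $b_l^2$. In particular, $B_1$ and $B_N$ have degree exactly $D$.

Let $\tau_l=\lambda_N-\lambda_l$, and let $\Sigma$ be the set of nonnegative integer combinations of $\tau_1,\dots,\tau_{N-1}$. It has finitely many points in each bounded interval.

**Lemma 1.** *There is a real monic $p$ of degree $m_0$ such that:*

*(a) the zeros of $B_N$ are simple, and no two of them differ by an element of $\Sigma-\Sigma$;*

*(b) $B_1(\zeta-\tau)\ne0$ whenever $B_N(\zeta)=0$ and $\tau\in\Sigma$.*

*Proof.* We need $B_N$ to have no common zero with any of the following countably many polynomials $Q$:

- $B_N'(z)$;
- $B_N(z-\tau)$, with $\tau\in(\Sigma-\Sigma)\setminus\{0\}$;
- $B_1(z-\tau)$, with $\tau\in\Sigma$.

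It suffices to show that the resultant of $B_N$ and each $Q$ is a nonzero polynomial in the coefficients of $p$, since a.e. real $p$ then works. Fix $Q$ and let $p$ range over the complex monic polynomials of degree $m_0$, identified with $\mathbb C^{m_0}$.

For fixed $z$, the numbers $B_N(z)$ and $Q(z)$ are linear forms in at most $2N-2$ values of $p$ and $p'$. These data can be prescribed arbitrarily by Hermite interpolation.

The form $B_N(z)$ is nonzero for every $z$. Indeed, by (A1) at most one of the numbers $d(z+\lambda_j)$ vanishes. Hence $d_{jN}(z)\ne0$ for some $j<N$, and (A2) applies.

For $z$ outside a finite set $Z$, none of the numbers $d_{jl}(z)$, $d_{jl}(z-\tau)$ vanishes. Then $B_N(z)$ involves exactly the values of $p$ on $z+\{\lambda_1,\dots,\lambda_{N-1}\}$. The form $Q(z)$ is nonzero and involves a different set of data:

- $B_N'(z)$ involves values of $p'$.
- $B_N(z-\tau)$ involves a nontrivial translate of the above set.
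- $B_1(z-\tau)$ involves a nonempty subset of $z-\tau+\{\lambda_2,\dots,\lambda_N\}$. The two sets can agree only if $\lambda_{j+1}-\lambda_j=\tau$ for all $j$, which (A3) excludes.

The two forms are therefore independent for $z\notin Z$. Thus the pairs $(z,p)$ with $z\notin Z$ and $B_N(z)=Q(z)=0$ form a complex manifold of dimension $m_0-1$. Its projection to $\mathbb C^{m_0}$ is a null set. Each $z\in Z$ adds at most a hyperplane. So the resultant does not vanish identically. ∎

Fix this $p$. For $T>0$ and a polynomial $h$, put

$$
\mathcal T_Th(z)=\mathrm e^{-Tz}\chi[p,\mathrm e^{Tz}h](z)=\sum_{l=1}^N\mathrm e^{T\lambda_l}B_l(z)\,h(z+\lambda_l).
$$

**Lemma 2.** *There are $T>0$ and a real monic polynomial $h$ such that $\mathcal T_Th$ is stable.*

*Proof.* Since $\sum_l\mathrm e^{T\lambda_l}b_l^2>0$, the operator $\mathcal T_T$ raises degrees by exactly $D$. Hence it is injective, and its range has codimension $D$ in $\mathbb C[z]$.

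*Step 1: $D$ functionals that vanish on the range.* For each of the $D$ zeros $\zeta$ of $B_N$, define a function $\mu_\zeta$, equal to zero outside $\Sigma$, by $\mu_\zeta(0)=1$ and

$$
\sum_{l=1}^N\mu_\zeta(\tau-\tau_l)\,B_l(\zeta-\tau+\tau_l)=0,\qquad\tau\in\Sigma. \tag{6}
$$

This is a recursion of Frobenius type. At $\tau=0$ it reads $B_N(\zeta)=0$. For $\tau>0$ it determines $\mu_\zeta(\tau)$, because $\tau_N=0$ and $B_N(\zeta-\tau)\ne0$ by Lemma 1(a).

Since $\deg B_l\le\deg B_N$, the ratios $|B_l(\zeta-\tau+\tau_l)/B_N(\zeta-\tau)|$, for $\tau\in\Sigma\setminus\{0\}$, are bounded by some $C$. Choose $T_0>0$ with $C\sum_{l<N}\mathrm e^{-T_0\tau_l}\le\frac12$. By (6), each partial sum $J=\sum_{\tau\le A}|\mu_\zeta(\tau)|\mathrm e^{-T_0\tau}$ satisfies $J\le1+J/2$, so $J\le2$. Thus, for $T>T_0$, the series

$$
\ell_{\zeta,T}(q)=\sum_{\tau\in\Sigma}\mu_\zeta(\tau)\,\mathrm e^{T(\zeta-\tau)}q(\zeta-\tau)
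$$

converges absolutely for every polynomial $q$.

Take $q=\mathcal T_Th$ and write $H=\mathrm e^{Tz}h$. After rearranging the series, the coefficient of $H(\zeta+\lambda_N-\tau)$ is the left side of (6). Hence $\ell_{\zeta,T}$ vanishes on the range of $\mathcal T_T$.

*Step 2: their supports.* The sets $X_\zeta=\{\zeta-\tau:\mu_\zeta(\tau)\ne0\}$ are pairwise disjoint by Lemma 1(a). Each of them is infinite. Indeed, if $\bar\tau$ were the largest point with $\mu_\zeta(\bar\tau)\ne0$, equation (6) at $\bar\tau+\tau_1$ would reduce to

$$
\mu_\zeta(\bar\tau)B_1(\zeta-\bar\tau)=0,
$$

contradicting Lemma 1(b).

*Step 3: a stable polynomial in their common kernel.* Let $X=\bigcup_\zeta X_\zeta$. The set $X\cap\mathbb H$ is finite. By Step 2, we can choose $w_\zeta\in X_\zeta$ so far to the left that $|w_\zeta+\sigma+1|$ is positive and exceeds $|w+\sigma+1|$ for all $w\in X\cap\mathbb H$. We may also require $w_{\bar\zeta}=\overline{w_\zeta}$.

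Fix $\eta>0$ so small that $\varphi(z)=(z+\sigma+1)\mathrm e^{\eta z}$ satisfies

$$
\kappa:=\min_\zeta|\varphi(w_\zeta)|>|\varphi(w)|\qquad\text{for all }w\in X\cap\mathbb H.
$$

The function $\varphi$ tends to zero along each $X_\zeta$. Therefore $Y=\{w\in X:|\varphi(w)|\ge\kappa\}$ is finite, and $|\varphi|\le\kappa'$ on $X\setminus Y$ for some $\kappa'\in(0,\kappa)$. The set $Y$ is invariant under conjugation, contains every $w_\zeta$, and does not meet $\mathbb H$.

Put $\psi=\prod_{w\in Y}(z-w)$ and $\psi_\zeta=\psi/(z-w_\zeta)$. For a large integer $n$ and $\xi\in\mathbb C^D$, take

$$
T=n\eta,\qquad q=(z+\sigma+1)^n\Big(\psi+\sum_\zeta\xi_\zeta\psi_\zeta\Big).
$$

Then $\mathrm e^{Tz}q$ equals $\varphi^n$ times the bracket. Since the supports are disjoint, the bracket vanishes on $X_\zeta\cap Y$ except possibly at $w_\zeta$.

On $X\setminus Y$, use $|\varphi|^n\le(\kappa')^{n-n_0}|\varphi|^{n_0}$ with a fixed $n_0>T_0/\eta$. The summability in Step 1 gives

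$$
\ell_{\zeta,T}(q)=\mu_\zeta(\zeta-w_\zeta)\,\psi_\zeta(w_\zeta)\,\varphi(w_\zeta)^n\,\xi_\zeta+O\big((\kappa')^n\big)(1+|\xi|),
$$

where the remainder is affine in $\xi$. The coefficient of $\xi_\zeta$ in the first term has modulus at least $c\kappa^n$, with $c>0$ independent of $n$. After division by these coefficients, the $D$ equations $\ell_{\zeta,T}(q)=0$ take the form

$$
(I+o(1))\,\xi=o(1)\qquad(n\to\infty).
$$

For large $n$, the $D$ functionals are therefore independent. Their common kernel has codimension $D$ and contains the range of $\mathcal T_T$, so it equals that range.

The system has a unique solution $\xi$, and $\xi\to0$. Uniqueness and conjugation symmetry make $q$ real. The bracket is monic of fixed degree and tends to the stable polynomial $\psi$, so $q$ is stable for large $n$. Finally, $q=\mathcal T_Th$ for some $h$, which is real by injectivity. We rescale $h$ to make it monic. ∎

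It remains to replace $\mathrm e^{Tz}$ by a rational function. Locally uniform approximation is not enough, because it may create zeros of $\chi$ far out in $\mathbb H$. We use an approximation whose logarithmic derivative is almost real on all of $\mathbb H$.

**Theorem 1.** *Let Assumption 1 hold. For all $\alpha>0$ and $\delta>0$, there are cosine polynomials $k_1,k_2$ such that (1)–(2), with $S=\{1,2\}$, synchronizes at rate $\delta$.*

*Proof.* Take $p$, $T$, $h$ from Lemmas 1 and 2. For an integer $K\ge r$, let $\varepsilon=T/\sum_{n=1}^Kn^{-1}$, which tends to zero as $K\to\infty$. Define

$$
V=\prod_{n=1}^K\Big(z+\frac n\varepsilon\Big),\qquad
W_1=\prod_{n=K}^{K+m_0-r-1}(z+\nu_n),\qquad
W_2=\prod_{n=K}^{2K+\deg h-r-1}(z+\nu_n),
$$

and put

$$
\theta_1=\frac1{W_1},\qquad\theta_2=\frac V{W_2},\qquad f_1=\frac{\theta_1p}{d},\qquad f_2=\frac{\theta_2h}{d}.
$$

Each $f_i$ is real, equals $1$ at infinity, and has only simple poles, located among the $-\nu_n$. Its partial fraction expansion thus has the form (4), with $M=2K+\deg h$, and defines a cosine polynomial $k_i$. By (5) and Proposition 1, it suffices to prove that $\chi[\theta_1p,\theta_2h]$ has no zero in $\mathbb H$ for large $K$.

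Assume $\varepsilon\sigma\le\frac12$. The $\theta_i$ then have no zeros or poles in $\mathbb H$. On $\mathbb H$,

$$
|W_i'/W_i|\le\sum_{n\ge K}(\nu_n-\sigma)^{-1}\to0.
$$

Moreover, $V'/V=\varepsilon\sum_{n=1}^K(n+\varepsilon z)^{-1}$ and $\operatorname{Re}(n+\varepsilon z)\ge n-\frac12$. Writing $\vartheta(z)=\operatorname{Re}(V'/V)(z)$, we obtain on $\mathbb H$

$$
0\le\vartheta\le T+2\varepsilon,\qquad
\Big|\operatorname{Im}\frac{V'}V\Big|\le\frac{\pi\varepsilon}2,\qquad
\Big|\Big(\frac{V'}V\Big)'\Big|\le\frac{\pi^2\varepsilon^2}2. \tag{7}
$$

The middle bound uses $\sum_{n\ge1}y/((n-\frac12)^2+y^2)=\frac\pi2\tanh(\pi y)$. Since $(V'/V)(0)=T$, the last bound shows that $\vartheta\to T$ uniformly on bounded subsets of $\mathbb H$.

Integrating the logarithmic derivatives along horizontal segments gives, uniformly on $\mathbb H$,

$$
\frac{\theta_1(z+\lambda_j)}{\theta_1(z)}=1+o(1),\qquad
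\frac{\theta_2(z+\lambda_l)}{\theta_2(z)}=\mathrm e^{\lambda_l\vartheta(z)}+o(1).
$$

With $E=D+\deg h$, it follows that

$$
\frac{\chi[\theta_1p,\theta_2h](z)}{\theta_1(z)\theta_2(z)}
=\sum_l\mathrm e^{\lambda_l\vartheta(z)}B_l(z)h(z+\lambda_l)+o(1)(1+|z|)^E. \tag{8}
$$

For $|z|\ge1$, the sum equals

$$
z^E\sum_lb_l^2\mathrm e^{\lambda_l\vartheta(z)}+O(|z|^{E-1}),
$$

uniformly in $K$. Since $\vartheta\ge0$, the coefficient of $z^E$ is at least $\sum_lb_l^2=1$. Hence there is $R$, independent of $K$, such that (8) has no zero in $\mathbb H\cap\{|z|\ge R\}$ for large $K$.

On the compact set $\mathbb H\cap\{|z|\le R\}$, expression (8) converges uniformly to the stable polynomial $\mathcal T_Th$. So it has no zero there either for large $K$. ∎

## IV. Conditions for synchronization

### A. Two controlled followers

We now show that Assumption 1 is generic in the coupling gains. Related genericity results for edge weights appear in [12].

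**Theorem 2.** *For every connected graph with $N\ge3$ and every pair of followers, Assumption 1 holds for a.e. $\gamma\in(0,\infty)^N$.*

*Proof.* Label the pair as $1,2$. We work with the eigenvectors $w=\Gamma^{1/2}v$ of $\Gamma L$. This affects neither the vanishing of entries nor that of $2\times2$ minors. Steps 1 and 2 are proved for all $N\ge2$.

*Step 1: linear conditions on one eigenvector.* Fix a nonempty set $A$ of nodes and a proper subspace $U\subset\mathbb R^A$. Suppose that $\Gamma Lw=\lambda w$ with $\lambda\ne0$, where $w\in U$ has support exactly $A$. Then

$$
\gamma_i=\frac{\lambda w_i}{(Lw)_i},\qquad i\in A.
$$

The scale of $w$ is irrelevant, so $(\gamma_i)_{i\in A}$ lies in a smooth image of a manifold of dimension $\dim U<|A|$. Such $\gamma$ form a null set.

If $A$ is not the whole node set, some $i\notin A$ has a neighbor in $A$. The equation $(Lw)_i=0$ then defines a proper subspace $U$. Thus, for a.e. $\gamma$, no eigenvector has a zero entry, and consequently the spectrum is simple.

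Taking $A$ to be the whole node set gives a second conclusion. A fixed nonzero linear form is, for a.e. $\gamma$, nonzero on all eigenvectors with $\lambda\ne0$.

*Step 2: pairs of eigenvectors.* Call $\gamma$ *separating* if the spectrum is simple and the vectors $(w^j_1,w^j_2)$, $1\le j\le N$, are pairwise linearly independent. This is an open condition.

Let $O_i$ be the matrix formed by the $i$th rows of $(\Gamma L)^n$, $0\le n<N$. For the generic $\gamma$ of Step 1, $O_1$ is invertible and $O_1^{-1}O_2$ has eigenvalues $w^j_2/w^j_1$. The discriminant of its characteristic polynomial is rational in $\gamma$. Hence, if one $\gamma$ is separating, a.e. $\gamma$ is.

We construct one by induction on $N$, over all weighted connected graphs. For $N=2$, the eigenvectors are $(1,1)$ and $(\gamma_1,-\gamma_2)$. For $N\ge3$, relabel the nodes outside the pair so that node $N$ is adjacent to $1$ or $2$. Let $L'$ be the Schur complement of $L_{NN}$.

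Choose $\gamma'=(\gamma_1,\dots,\gamma_{N-1})$ separating for $L'$, and such that no eigenvector of $\Gamma'L'$ has $(w_1,w_2)$ parallel to

$$
\varrho=(\gamma_1L_{1N},\gamma_2L_{2N})\ne0.
$$

The additional requirement holds for a.e. $\gamma'$. This is clear for $w=\mathbf 1$. For $\lambda\ne0$, parallelism means

$$
L_{2N}(L'w)_1-L_{1N}(L'w)_2=0.
$$

This linear form is nonzero, because $(L_{2N},-L_{1N},0,\dots,0)$ is not a multiple of $\mathbf 1$. So Step 1 applies.

Now let $\gamma_N\to\infty$. The polynomial $\det(L-\lambda\Gamma^{-1})$ tends to $L_{NN}\det(L'-\lambda(\Gamma')^{-1})$. Therefore $N-1$ eigenvalues converge to those of $\Gamma'L'$. The corresponding eigenvectors, suitably normalized and restricted to the first $N-1$ nodes, converge to those of $\Gamma'L'$.

The remaining eigenvalue $\lambda$ tends to infinity. The equations $\lambda w_i=\gamma_i(Lw)_i$, $i<N$, show that its normalized eigenvector tends to $(0,\dots,0,1)$ and that $\lambda(w_1,w_2)\to\varrho$. Thus $\gamma$ is separating for large $\gamma_N$. Together, Steps 1 and 2 give (A2) a.e.

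*Step 3: the eigenvalue conditions.* If the eigenvalues form an arithmetic progression starting at $0$, then

$$
\operatorname{tr}\big((\Gamma L)^2\big)=c_N(\operatorname{tr}\Gamma L)^2,
$$

where $c_N<1$ depends only on $N\ge3$. This polynomial equation fails at $\gamma=(1,0,\dots,0)$, so (A3) holds a.e.

Finally, on each ray $\{t\gamma:t>0\}$ with simple spectrum, (A1) fails for only countably many $t$. Fubini's theorem gives (A1) a.e. ∎

**Remark 2.** Some gains must be excluded. On the unweighted complete graph with $N\ge4$ and a common gain $\gamma$, an eigenvector with eigenvalue $N\gamma$ vanishes at both controlled nodes. If $N\gamma\le\alpha$, no control acting on these two nodes achieves synchronization.

### B. Lower bounds

The next proof is a parity argument of the type used in strong stabilization [13]. Neither of the two bounds below needs Assumption 1.

**Theorem 3.** *If $s=1$, $\lambda_2\le\alpha$ and $\lambda_2<\pi^2$, then no kernel in $\mathbf L^2(0,1)$ achieves synchronization.*

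*Proof.* Let $S=\{1\}$, $k_1=\sum_{n\ge0}c_n\cos(n\pi x)$ and $a_j=v_1^j$. If $c_0=0$, then $\mathrm e^{\alpha t}v^1$ is a solution. If $a_2=0$, then $\mathrm e^{(\alpha-\lambda_2)t}v^2$ is a solution. Neither decays.

Otherwise, consider

$$
F(z)=1+\sum_{n\ge0}\sum_{j=1}^N\frac{c_na_j^2}{z+\nu_n+\lambda_j}.
$$

Since $\lambda_2<\pi^2$, this function is continuous on $(-\lambda_2,0)$, and only terms with $n=0$ are singular at the endpoints. Thus $c_0F$ tends to $+\infty$ at the left endpoint and to $-\infty$ at the right one. Let $z$ be a zero of $F$ between them.

Let $\phi$ solve

$$
\phi''=(z+\Lambda)\phi,\qquad\phi'(0)=(1,0,\dots,0)^\top,\qquad\phi'(1)=0.
$$

Its cosine coefficients are $-(z+\nu_n+\Lambda)^{-1}\phi'(0)$, so $\int_0^1k_1\phi_1=1-F(z)=1$. Hence $\mathrm e^{(\alpha+z)t}\phi$ solves the closed loop. It grows, because $\alpha+z>0$. ∎

**Corollary 1.** *On every connected graph with $N\ge3$, and for a.e. $\gamma$ with $\lambda_2\le\alpha$ and $\lambda_2<\pi^2$, the least number of controlled followers for which a law (2) achieves synchronization is exactly two. Any two followers can be used.*

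*Proof.* Combine Theorems 1, 2 and 3. ∎

The last result shows that the kernels of Theorem 1 cannot have a bounded number of modes.

**Theorem 4.** *Let $s<N$, and let each kernel be a combination of at most $m\ge1$ functions $\cos(n\pi x)$. If the network synchronizes, then*

$$
\lambda_N>\frac{\min(\alpha,\pi^2)}{32\,s^{3/2}m^2}. \tag{9}
$$

*Proof.* Put $\alpha_0=\min(\alpha,\pi^2)$. Each $f_i$ has at most $m$ zeros and $m$ poles. The moduli of all these zeros cut $[0,\alpha_0]$ into at most $sm+1\le2sm$ intervals. Let $\rho$ be the midpoint of a longest one. The circle $|z|=\rho$ is at distance at least $\eta=\alpha_0/(4sm)$ from all the zeros and from all the points $-\nu_n$.

Suppose that (9) fails, so that $\lambda_N\le\eta/(8m\sqrt s)$. Within distance $\lambda_N$ of the circle we have $|f_i'/f_i|\le4m/\eta$. For $|z|=\rho$ and $0\le\lambda\le\lambda_N$, this gives

$$
\Big|\frac{f_i(z+\lambda)}{f_i(z)}-1\Big|\le\mathrm e^{1/(2\sqrt s)}-1<\frac1{\sqrt s}.
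$$

For $\varepsilon\in[0,1]$, the matrix $[f_i(z+\varepsilon\Lambda)_{ij}/f_i(z)]_{i,j\in S}$ therefore differs from the identity by a matrix whose rows have norm less than $1/\sqrt s$. Hence it is invertible on the circle, and so are the matrices $z+\nu_n+\varepsilon\Lambda$.

Thus the polynomial (4), formed with $\varepsilon\Lambda$ in place of $\Lambda$, has no zero on the circle for any $\varepsilon\in[0,1]$. For $\varepsilon=0$ it vanishes at $z=0$, since $s<N$. By the argument principle, for $\varepsilon=1$ it has a zero with $|z|<\rho<\alpha$. This contradicts Proposition 1. ∎

## V. Examples

Both examples have unit edge weights and a common gain $G=-\gamma I$, as in the feasibility analysis of [1].

*A path of any length.* Control the first two nodes of a path with $N\ge3$, and let $0<\gamma\le\pi^2/4$. The eigenvalues are

$$
\lambda_j=4\gamma\sin^2\frac{(j-1)\pi}{2N}.
$$

They are distinct and less than $\pi^2$, which gives (A1). Since $L$ is tridiagonal and irreducible, $a_j\ne0$, and the first row of the eigenvalue equation gives $b_j/a_j=1-\lambda_j/\gamma$. These ratios are distinct, and the last one is nonzero, so (A2) holds. Finally, $\lambda_3/\lambda_2=4\cos^2(\pi/(2N))\ge3$, which gives (A3).

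Two followers therefore suffice for every $N$, $\alpha$ and $\delta$. If also $\gamma\le\alpha/2$, then one follower fails by Theorem 3, and constant kernels require all $N$ followers by Remark 1.

*The network simulated in [1].* Its edges are $\{1,3\}$, $\{2,4\}$, $\{3,4\}$ and $\{4,5\}$, and its gain is $\gamma=2$. The eigenvalues of $L$ are $0$, $1$, and the roots of

$$
\lambda^3-7\lambda^2+13\lambda-5.
$$

This cubic is irreducible over $\mathbb Q$, with one root in each of $(0,1)$, $(2,3)$ and $(4,4.5)$. This gives (A1) and (A3).

The eigenvector for $\lambda=1$ is $(0,1,0,0,-1)$. The others can be normalized by $w_2=1$, and then $w_1=(\lambda^2-4\lambda+1)/(1-\lambda)$. This number is $1$ at $\lambda=0$, and it takes three distinct irrational values at the roots of the cubic. Hence (A2) holds, with nodes $2$ and $1$ as first and second controlled follower.

Two of the three leader-connected followers thus achieve any rate for any $\alpha>0$. The sufficient condition of [1], which uses all three, reads $\alpha<3\pi^2/20$.

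## VI. Conclusion and future outlook

On every connected undirected graph with at least three followers, and for almost all diffusive coupling gains, two static local boundary controllers synchronize the parabolic network of [1] at any prescribed rate. At weak coupling this number is optimal, and the number of modes must grow at least like $\lambda_N^{-1/2}$.

The kernels depend on the graph, the gains, $\alpha$ and $\delta$. The construction gives no useful bound on their size or on the transient. Finding the true growth of the number of modes remains open. So does finding the least number of controlled followers when a common gain is imposed on a graph that violates Assumption 1.
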